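# Near-Optimal Assortments for Every Population within Bounded χ² or KL Divergence of an MNL Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust assortment optimization protects a seller against the worst population in a divergence ball around a multinomial logit (MNL) model. We ask whether the seller can instead find a near-optimal assortment for the population that actually arrives. That population may be any distribution over rankings within divergence $\delta$ of a known MNL ranking distribution. There are $N$ items with revenues in $[0,1]$, assortments have a cardinality limit, and the error $\varepsilon$ is additive.

Fix any $\delta>0$. For the $\chi^2$ divergence, the choices of $N^{O(\log(1/\varepsilon))}$ customers on a designed list of feasible assortments suffice, and the running time is $N^{O(\log(1/\varepsilon))}2^{O(1/\varepsilon^2)}$. The sample exponent is optimal up to a constant factor. Given sampled rankings, we obtain an additive polynomial-time approximation scheme for every $f$-divergence with a superlinear generator, including Kullback–Leibler (KL). For every other $f$-divergence, including total variation (TV), the problem is NP-hard for some constant $\varepsilon$. Under Gap-ETH, the best dependence of the running time on $\varepsilon$ is $2^{\Theta(1/\varepsilon^2)}$ for $\chi^2$ and $2^{2^{\Theta(1/\varepsilon)}}$ for KL.

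## 1. Introduction

Under the MNL model, the best assortment of at most $K$ items can be found in polynomial time (Rusmevichientong et al., 2010). Under an arbitrary distribution over rankings, that is, a general random utility model, the problem is hard even to approximate (Aouad et al., 2018). Real populations often lie in between. A market may follow an MNL model in aggregate while a given store attracts a self-selected tenth of it, whose preferences have no parametric form.

Distributionally robust assortment optimization (DRAO) handles such shifts by maximizing worst-case revenue over a divergence ball. Jin et al. (2022) and Lu et al. (2026) treat KL balls. Zhang, Han and Zhou (2026) treat TV, KL and $\chi^2$ balls and prove finite-sample guarantees for contextual models. They stress that the three divergences expose different structure, but give no lower bounds that separate them.

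The robust value is determined by a different worst population for each assortment, so it can be far below what any single population would pay. In Example 2.1 it is zero, although every population in the ball has an assortment with revenue at least $0.2$. We therefore keep these ambiguity sets, read as sets of populations, and adopt a stronger benchmark: the optimal revenue of the unknown shifted population. Whether this benchmark can be reached efficiently depends sharply on the divergence.

### 1.1. Our Contributions

**Adapting to a Shift from Choice Data.** Suppose that the ranking distribution is within $\chi^2$ divergence $\delta$ of a known MNL population. For fixed $\delta$ and $\varepsilon$, we find an $\varepsilon$-optimal assortment from polynomially many observed choices in polynomial time (Theorem 4.2). The radius may be large, and the error can be made arbitrarily small at any radius. This covers every subpopulation holding a constant fraction of an MNL market.

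**A Classification of Divergences.** Given sampled rankings, an additive approximation scheme exists whenever the generator $f$ is superlinear (Theorem 4.3). Otherwise the problem is NP-hard (Theorem 4.6). For KL, the MNL model need not be known, provided that a bound on its utilities is known (Corollary 4.4).

**Matching Lower Bounds.** The sample exponent for $\chi^2$ is optimal in the worst case over $K$ (Theorem 4.5). Under Gap-ETH, the time exponents are optimal for $\chi^2$, KL and the power divergences between them. Table 1 summarizes the results.

| Divergence | Data | Running time | Lower bound |
|---|---|---|---|
| $\chi^2$ | choices | $N^{O(\log\frac1\varepsilon)}\,2^{O(\varepsilon^{-2})}$ | $N^{\Omega(\log\frac1\varepsilon)}$ customers; time $2^{\Omega(\varepsilon^{-2})}$ |
| Power $a\in(1,2)$ | rankings | $N^{O(\log\frac1\varepsilon)}\,2^{O(\varepsilon^{-a/(a-1)})}$ | time $2^{\Omega(\varepsilon^{-a/(a-1)})}$ |
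| KL | rankings | $N^{O(1/\varepsilon)}\,2^{2^{O(1/\varepsilon)}}$ | time $2^{2^{\Omega(1/\varepsilon)}}$ |
| TV, Hellinger | explicit model | – | NP-hard for a constant $\varepsilon$ |

*Table 1.* Cost of additive error $\varepsilon$ at a fixed radius $\delta$. The exponential time lower bounds assume Gap-ETH.

### 1.2. Related Works

**Robust Assortment Optimization.** The DRAO papers above optimize the worst-case value, as do Rusmevichientong and Topaloglu (2012) for parameter uncertainty. Placing the ball on latent preferences follows Jin et al. (2022). Chen et al. (2019) allow outlier customers in MNL bandits and compete with the optimum of the nominal model.

**Ranking-Based Choice Models.** Known algorithms exploit structure in the preference lists (Honhon et al., 2012) or a parametric family such as Mallows mixtures (Désir et al., 2021). Chierichetti et al. (2024) show that assortments of size about $\sqrt N$ are needed to learn a general random utility model. We know of no earlier approximation scheme that covers every population in a divergence ball.

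**Techniques.** Our optimization step follows the low-rank approach to dense constraint satisfaction (Frieze and Kannan, 1999; Fernandez de la Vega et al., 2005) and uses pipage rounding (Ageev and Sviridenko, 2004). Our design relies on approximate inclusion–exclusion (Linial and Nisan, 1990), with a truncated Taylor series as in Barvinok (2016). Sandwiching and sample filtering under distribution shift appear in Klivans et al. (2024) and Goel et al. (2024). The main new ingredients are Lemmas 3.2 and 4.1, whose approximation bounds do not depend on $N$, $K$ or the attraction values.

**Notations.** We write $[N]=\{1,\dots,N\}$, $S_+=S\cup\{0\}$ and $v(S)=\sum_{i\in S}v_i$. The symbol $\circ$ is the entrywise product, tensors carry the Euclidean norm, and $\|x\|_M^2=x^\top Mx$. In the theorems and proofs, $C$ and the constants in $O(\cdot)$ are universal unless stated otherwise. Running times omit a polynomial in the encoding length of the input.

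## 2. Preliminary

### 2.1. Problem Formulation

**Populations.** There are $N\ge2$ items with revenues $r_i\in[0,1]$, and a no-purchase option $0$ with $r_0=0$. The feasible assortments are $\mathcal S_K=\{S\subseteq[N]:|S|\le K\}$. A customer has a ranking $\sigma$ of $\{0,\dots,N\}$ and chooses $c(S)$, the first element of $S_+$ in $\sigma$. Put $y_S=r_{c(S)}$. A *population* is a distribution $Q$ over rankings, and

$$R(S|Q)=\mathbb E_Q[y_S],\qquad \mathrm{SubOpt}(S|Q)=\max_{S'\in\mathcal S_K}R(S'|Q)-R(S|Q).$$

**MNL Population.** Given attractions $v_i>0$ with $v_0=1$, the MNL population $P=P_v$ builds a ranking by repeatedly drawing a remaining option with probability proportional to its attraction. Equivalently, it sorts independent exponential clocks with rates $v_i$. For functions of the ranking we write $\langle\phi,\psi\rangle=\mathbb E_P[\phi\psi]$, with norm $\|\cdot\|$. We also set $V_S=v(S_+)$ and $R_S=R(S|P)$.

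**Ambiguity Sets.** Let $f\ge0$ be convex on $[0,\infty)$ and finite on $(0,\infty)$, with $f(1)=0$. For $w=Q/P$ and $\delta>0$, define

$$\mathcal Q_f^\delta=\{Q:\mathbb E_P f(w)\le\delta\}.$$

TV, KL and $\chi^2$ correspond to $f(x)=|x-1|/2$, $x\log x-x+1$ and $(x-1)^2$. The power divergence of order $a$ has $f(x)=x^a-1-a(x-1)$. A subpopulation of mass $\alpha$ has $w\le1/\alpha$, so its $\chi^2$ divergence is at most $1/\alpha-1$.

For a fixed $S$, the choice distributions induced by $\mathcal Q_f^\delta$ form exactly the ambiguity set of Zhang et al. (2026). One inclusion is the data-processing inequality. For the other, a choice distribution $q$ is realized by $w=q(c(S))/p(c(S))$, where $p$ is the nominal choice distribution. The two formulations therefore have the same robust value.

**Example 2.1.** Let $N\ge25$, $K=1$ and $v_i=r_i=1$, and take the $\chi^2$ ball of radius $1$. For each single item the ball contains a population that never buys it, so the robust value is $0$. Let $Y$ be the fraction of items ranked before $0$. Under $P$ it has mean $1/2$ and variance $(N+2)/(12N)\le0.09$. By Cauchy–Schwarz, every $Q$ in the ball has $\max_iR(\{i\}|Q)\ge\mathbb E_QY\ge0.2$.

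### 2.2. Data-Driven Optimization under a Shift

The seller knows $r,v,K,f,\delta$, but not $Q\in\mathcal Q_f^\delta$. Given $\varepsilon\in(0,1/2]$, the goal is an assortment with $\mathrm{SubOpt}\le\varepsilon$. We consider two kinds of data.

- **Choice data.** The seller offers an assortment $S\in\mathcal S_K$ to a fresh customer from $Q$ and sees only $c(S)$.
- **Ranking data.** The seller sees independent rankings from $Q$, for instance from a survey or a simulator.

Call $f$ *superlinear* if $f(x)/x\to\infty$, and *subquadratic* if $f(x)/(x-1)^2$ is non-increasing on $(1,\infty)$. KL, $\chi^2$ and the power divergences of order $a\in(1,2)$ have both properties. For superlinear $f$ and $t>0$, define

$$L_f(t)=\sup\{x\ge1:f(x)\le tx\}.$$

Then $f(L_f(t))=tL_f(t)$. For $\chi^2$ we have $t\le L_f(t)\le t+2$, and for KL we have $e^t\le L_f(t)\le e^{t+1}$. For order $a$, $L_f(t)$ grows like $t^{1/(a-1)}$.

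## 3. An Efficient Algorithm for Bounded Surrogates

The true revenue is $R(S|Q)=\langle w,y_S\rangle$. In this section we replace $w$ by a known *surrogate*

$$g=\bar g+\sum_{j=1}^J a^j_{c(S_j)}.$$

Here $\bar g\in\mathbb R$, $a^j\in\mathbb R^{N+1}$, and each term of the sum has mean zero under $P$. We maximize $F(S)=\langle g,y_S\rangle$, assuming only that $\|g\|\le\Gamma$ for some $\Gamma\ge1$. Proofs are in Appendix A.

Represent $S$ by the vector $u_S=(\sqrt{v_i}\,\mathbf 1\{i\in S_+\})_{i=0}^N$ and the unit vector $x_S=u_S/\sqrt{V_S}$. Our starting point is an exact formula for the covariance between one customer's choices from two assortments.

**Lemma 3.1.** *If $a_{c(S)}$ and $b_{c(T)}$ have mean zero under $P$, then*

$$\langle a_{c(S)},b_{c(T)}\rangle=\frac{(a\circ u_S)^\top(b\circ u_T)}{V_S+V_T-u_S^\top u_T}.$$

Expanding the denominator shows that, once $V_S$ and $R_S$ are fixed, $F$ varies in only a few directions. For $V>0$ and $R\in[0,1]$, put $\Delta(S)=|\log(V_S/V)|+|R_S-R|$. Below, $\eta$ is at most a small universal constant and $1/\eta$ is an integer.

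**Lemma 3.2** (Low rank). *For any $V,R$, one can compute in time $J\,N^{O(\log(1/\eta))}$ a matrix $M\succeq0$ with $\operatorname{tr}M\le1$ such that, for all assortments $S,T$,*

$$|F(S)-F(T)|\le C\Gamma\big(\eta+\Delta(S)+\Delta(T)+\|x_S-x_T\|_M\big).$$

**Lemma 3.3** (Candidate list). *Given $V,R$ and $M\succeq0$ with $\operatorname{tr}M\le1$, one can compute in time $2^{O(1/\eta^2)}\mathrm{poly}(N)$ a list of feasible assortments with the following property. For every $T\in\mathcal S_K$ with $V/(1+\eta)\le V_T\le V$ and $|R_T-R|\le\eta$, some listed $S$ satisfies $\Delta(S)+\|x_S-x_T\|_M\le C\eta$.*

**Algorithm Design.** We guess the total attraction and the nominal revenue of the optimum, and then search the candidate list.

> **Algorithm 1** Surrogate maximization
>
> 1. Set $\eta=1/\lceil C_0\Gamma/\varepsilon\rceil$ for a large constant $C_0$.
> 2. Let $V$ range over $v_i(1+\eta)^j$ for $0\le i\le N$ and $0\le j\le\lceil\log_{1+\eta}(N+1)\rceil$. Let $R$ range over $\{0,\eta,\dots,1\}$.
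> 3. For each pair $(V,R)$, compute $M$ by Lemma 3.2 and a list by Lemma 3.3.
> 4. Evaluate $F$ on every listed assortment by Lemma 3.1, and return the best.

**Theorem 3.4.** *If $\|g\|\le\Gamma$, Algorithm 1 returns $S\in\mathcal S_K$ with $F(S)\ge\max_{\mathcal S_K}F-\varepsilon$ in time $J\,N^{O(\log(\Gamma/\varepsilon))}\,2^{O(\Gamma^2/\varepsilon^2)}$.*

## 4. Data-Driven Optimization for the Shifted Population

### 4.1. A Design That Determines Every Assortment

Order the items so that $v_1\ge\dots\ge v_N$. An *interval* is a possibly empty set of consecutive items. For an integer $m\ge1$, define the design

$$\mathcal D_m=\{S\in\mathcal S_K:\ |S\triangle I|\le20m\text{ for some interval }I\}.$$

Let $\mathcal H_m$ consist of the indicators $h_{i,S}=\mathbf 1\{c(S)=i\}$ for $S\in\mathcal D_m$ and $i\in S_+$. Both sets have size $N^{O(m)}$.

**Lemma 4.1** (Sandwich). *There are a universal constant $C_1$ and a bound $1\le A\le N^{O(m)}$ with the following property. For every $S\in\mathcal S_K$ there are linear combinations $\ell_S,e_S$ of $\mathcal H_m$, each with coefficients of absolute sum at most $A$, such that*

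$$0\le y_S-\ell_S\le e_S\ \text{ for every ranking},\qquad\|e_S\|\le C_12^{-m/2}.$$

> **Algorithm 2** Fit and optimize, with norm bound $\Gamma$
>
> 1. Let $m\ge1$ be the least integer with $2C_1\Gamma2^{-m/2}\le\varepsilon/12$, and let $\nu=\varepsilon/(48A)$. For failure probability $\zeta$, set $n=\lceil C\nu^{-2}(N+\log(|\mathcal H_m|/\zeta))\rceil$.
> 2. *With choice data:* offer each $S\in\mathcal D_m$ to $n$ customers, and let $\hat\mu(h)$ be the observed frequency of $h$.
>
>    *With ranking data:* draw $\sigma_1,\dots,\sigma_n$, and let $\hat\mu(h)=\frac1n\sum_t\omega_th(\sigma_t)$. The weights $\omega\in[0,1]^n$ are variables, subject to $\frac1n\sum_t\omega_t\ge1-\varepsilon/6-\nu$.
> 3. Minimize $\|g\|^2$ over $g\in\operatorname{span}\mathcal H_m$ (and $\omega$), subject to $|\langle g,h\rangle-\hat\mu(h)|\le\nu$ for all $h\in\mathcal H_m$. If no solution has $\|g\|\le\Gamma$, return $\emptyset$.
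> 4. Run Algorithm 1 on $g$ with tolerance $\varepsilon/3$, and return its output $\hat S$.

Step 3 is a convex quadratic program whose Gram matrix is given by Lemma 3.1.

### 4.2. Sub-optimality Gap Guarantees

**Theorem 4.2** ($\chi^2$, choice data). *Suppose that $\chi^2(Q,P)\le\delta$. With $\Gamma=\sqrt{1+\delta}$, Algorithm 2 achieves $\mathrm{SubOpt}(\hat S|Q)\le\varepsilon$ with probability at least $1-\zeta$. It uses*

$$N^{O(\log((1+\delta)/\varepsilon))}\log(2/\zeta)$$

*customers, non-adaptively. Its running time is a bound of the same form times $2^{O((1+\delta)/\varepsilon^2)}$.*

**Theorem 4.3** (Superlinear $f$, ranking data). *Let $f$ be superlinear, $Q\in\mathcal Q_f^\delta$ and $L=L_f(6\delta/\varepsilon)$. With $\Gamma=\sqrt L$, Algorithm 2 achieves $\mathrm{SubOpt}(\hat S|Q)\le\varepsilon$ with probability at least $1-\zeta$ from $N^{O(\log(L/\varepsilon))}\log(2/\zeta)$ rankings. Its running time is a bound of the same form times $2^{O(L/\varepsilon^2)}$. If $f$ is also subquadratic, taking $\Gamma=1+\sqrt{\varepsilon L/6}$ reduces this factor to*

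$$2^{O(1/\varepsilon^2+L/\varepsilon)}.$$

**Corollary 4.4** (KL, unknown MNL model). *Suppose that $\mathrm{KL}(Q,P_v)\le\delta$ for some unknown $v$ with $|\log v_i|\le W$, where $W\ge1$ is known. From ranking data one can achieve $\mathrm{SubOpt}\le\varepsilon$ with probability at least $1-\zeta$ in time*

$$\mathrm{poly}(W,\log(2/\zeta))\,N^{O(\delta/\varepsilon+\log(1/\varepsilon))}\,2^{O(e^{6\delta/\varepsilon}/\varepsilon^2)}.$$

**Proof Sketch.** The projection of $w$, or of $\min(w,L)$, onto the span of $\mathcal H_m$ is feasible in Step 3. Hence the fitted $g$ has norm at most $\Gamma$. Lemma 4.1 turns agreement on the design into agreement on every feasible assortment, and Theorem 3.4 finishes the argument. Full proofs are in Appendix B.

### 4.3. Lower Bounds

**Theorem 4.5** (Customers). *Let $1\le d\le N$ and $\varepsilon<\min(1,\sqrt\delta)\,4^{-d}$. Take $K=d$ and $v_i=r_i=1$ for all items. Suppose that an algorithm uses choice data, possibly adaptively, and achieves $\mathrm{SubOpt}\le\varepsilon$ with probability at least $1/2$ whenever $\chi^2(Q,P)\le\delta$. Then it needs at least $\frac12\binom Nd-1$ customers.*

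For fixed $\delta$ we may take $d=\Theta(\log(1/\varepsilon))$. The bound is then $N^{\Omega(\log(1/\varepsilon))}$ once $N\ge d^2$.

**Theorem 4.6** (Time). *Fix $f$ and $\delta>0$. The following statements hold even when $Q$ is given explicitly and can be sampled in polynomial time.*

1. *If $f$ is not superlinear, achieving $\mathrm{SubOpt}\le\varepsilon$ on $\mathcal Q_f^\delta$ is NP-hard for some constant $\varepsilon=\varepsilon(f,\delta)>0$.*
2. *Let $f$ be superlinear and assume Gap-ETH for randomized algorithms. For a universal $c>0$, no algorithm achieves $\mathrm{SubOpt}\le\varepsilon$ on $\mathcal Q_f^\delta$ with probability $2/3$, for all $N$ and $\varepsilon$, in time*
$$O\big(2^{\,cN+c\,L_f(c\delta/\varepsilon)/\varepsilon}\big).$$
3. *Suppose that $Q$ is only promised to have, on each assortment separately, a choice distribution within $\chi^2$ divergence $\delta$ of the MNL one. Then the problem is NP-hard for some constant $\varepsilon=\varepsilon(\delta)>0$.*

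Both theorems are proved in Appendix C.

**Interpretation of Bounds.** If $f$ is superlinear and subquadratic, then $L_f(t)\ge t/f(2)$ for large $t$. At a fixed radius, the term $L/\varepsilon$ in Theorem 4.3 therefore dominates. Theorems 4.3 and 4.6 then give the same exponent $L_f(\Theta(\delta/\varepsilon))/\varepsilon$. The divergence matters because it limits how strongly an $\varepsilon$ fraction of customers can concentrate on rare rankings, and hence how large a hard instance they can encode. Part 3 shows why the divergence must be measured on the population.

**Limitations.** The constants in our exponents are large, so the algorithms settle complexity questions and are not tuned for practice. The choice data come from designed experiments, not arbitrary logs. For KL our guarantee needs rankings, and whether choices alone suffice remains open.

## References

- Ageev, A. and Sviridenko, M. Pipage rounding. *J. Combinatorial Optimization*, 2004.
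- Aouad, A., Farias, V., Levi, R. and Segev, D. The approximability of assortment optimization under ranking preferences. *Operations Research*, 2018.
- Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. Proof verification and the hardness of approximation problems. *JACM*, 1998.
- Barvinok, A. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.
- Chen, X., Krishnamurthy, A. and Wang, Y. Robust dynamic assortment optimization in the presence of outlier customers. arXiv:1910.04183, 2019.
- Chierichetti, F., Giacchini, M., Kumar, R., Panconesi, A. and Tomkins, A. Tight bounds for learning RUMs from small slates. *NeurIPS*, 2024.
- Désir, A., Goyal, V., Jagabathula, S. and Segev, D. Mallows-smoothed distribution over rankings approach for modeling choice. *Operations Research*, 2021.
- Dinur, I. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC, 2016.
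- Fernandez de la Vega, W., Karpinski, M., Kannan, R. and Vempala, S. Tensor decomposition and approximation schemes for constraint satisfaction problems. *STOC*, 2005.
- Frieze, A. and Kannan, R. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- Goel, S., Shetty, A., Stavropoulos, K. and Vasilyan, A. Tolerant algorithms for learning with arbitrary covariate shift. *NeurIPS*, 2024.
- Honhon, D., Jonnalagedda, S. and Pan, X. Optimal algorithms for assortment selection under ranking-based consumer choice models. *M&SOM*, 2012.
- Jin, Q., Long, D. Z., Sun, Y. and Hu, B. Distributionally robust discrete choice model and assortment optimization. Working paper, 2022.
- Klivans, A., Stavropoulos, K. and Vasilyan, A. Testable learning with distribution shift. *COLT*, 2024.
- Linial, N. and Nisan, N. Approximate inclusion-exclusion. *Combinatorica*, 1990.
- Lu, M., Han, Y., Zhong, H., Zhou, Z. and Blanchet, J. Robust assortment optimization from observational data. arXiv:2602.10696, 2026.
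- Manurangsi, P. and Raghavendra, P. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.
- Papadimitriou, C. and Yannakakis, M. Optimization, approximation, and complexity classes. *JCSS*, 1991.
- Rusmevichientong, P., Shen, Z.-J. M. and Shmoys, D. Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research*, 2010.
- Rusmevichientong, P. and Topaloglu, H. Robust assortment optimization in revenue management under the multinomial logit choice model. *Operations Research*, 2012.
- Zhang, Y., Han, Y. and Zhou, Z. Efficient distributionally robust assortment optimization in MNL bandits. *ICML*, 2026.

## A. Proof of Results in Algorithm Design

### A.1. Proof of Lemma 3.1

Condition on the first option $i$ of $S_+\cup T_+$. This event has probability $v_i/(V_S+V_T-u_S^\top u_T)$. If $i$ lies in both sets, the product equals $a_ib_i$.

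If $i\notin T_+$, then $c(S)=i$, and by memorylessness of the clocks $c(T)$ keeps its nominal law. The product then has conditional mean zero. The case $i\notin S_+$ is symmetric. ∎

### A.2. Proof of Lemma 3.2

**Tensor expansion.** Write $u_j=u_{S_j}$ and $V_j=V_{S_j}$. For $k\ge1$ define

$$U_{j,k}=(a^j\circ u_j)\otimes u_j^{\otimes(k-1)},\qquad G_k(V)=\sum_j\Big(\frac{\sqrt V}{V+V_j}\Big)^kU_{j,k}.$$

Since $u_S^\top u_T\le(V_S+V_T)/2$, the denominator in Lemma 3.1 expands as a geometric series. This gives

$$F(S)=\bar gR_S+\sum_{k\ge1}\big\langle G_k(V_S),\,((r-R_S)\circ x_S)\otimes x_S^{\otimes(k-1)}\big\rangle.\tag{1}$$

**Norm bounds.** In $L^2(0,\infty)$, the functions $\phi_{k,V}(t)=t^{(k-1)/2}e^{-tV}/\sqrt{(k-1)!}$ satisfy $\langle\phi_{k,V},\phi_{k,V'}\rangle=(V+V')^{-k}$. Put $W_k=\sum_j\phi_{k,V_j}\otimes U_{j,k}$. Expanding Lemma 3.1 again,

$$\sum_k\|W_k\|^2=\sum_{j,j'}\sum_k\frac{\langle U_{j,k},U_{j',k}\rangle}{(V_j+V_{j'})^k}=\operatorname{Var}_P(g)\le\Gamma^2.\tag{2}$$

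The tensor $G_k(V)$ is the contraction of $W_k$ with $V^{k/2}\phi_{k,V}$. For $V$ and $V'$, these functions have inner product $(2\cosh(\tau/2))^{-k}$, where $\tau=\log(V/V')$. Using $1-\cosh(\tau/2)^{-k}\le k\tau^2/8$, we obtain

$$\|G_k(V)\|\le2^{-k/2}\|W_k\|,\qquad\|G_k(V)-G_k(V')\|\le\tfrac12|\tau|\sqrt k\,2^{-k/2}\|W_k\|.\tag{3}$$

**Freezing $V$ and $R$.** Let $k_0=\lceil2\log_2(1/\eta)\rceil$. Obtain $B_k$ from $G_k(V)$ by multiplying along the first index by $r_i-R$ and then symmetrizing. Neither operation increases the norm. Put $\Phi(x)=\sum_{k\le k_0}\langle B_k,x^{\otimes k}\rangle$. By (1)–(3) and $|\bar g|\le\Gamma$,

$$|F(S)-\bar gR-\Phi(x_S)|\le C\Gamma(\eta+\Delta(S)).\tag{4}$$

**The matrix.** View $B_k$ as a matrix with $N+1$ rows, and set

$$M=\Gamma^{-2}\sum_{k\le k_0}2^kB_kB_k^\top.$$

By (2) and (3), $\operatorname{tr}M\le1$. For unit vectors $x,x'$, telescope $x^{\otimes k}-x'^{\otimes k}$ into $k$ terms. Symmetry of $B_k$ and Cauchy–Schwarz give

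$$|\Phi(x)-\Phi(x')|\le\sum_{k\le k_0}k\|B_k^\top(x-x')\|\le\Big(\sum_{k\ge1}k^22^{-k}\Big)^{1/2}\Gamma\|x-x'\|_M=\sqrt6\,\Gamma\|x-x'\|_M.$$

Together with (4), this proves the inequality. Every tensor used has at most $(N+1)^{k_0}$ entries, which gives the running time. ∎

### A.3. Proof of Lemma 3.3

Let $s=\eta^{-2}$, $\alpha_i=v_i/V$ and $\rho_i=r_i\alpha_i$. Items with $\alpha_i>1$ cannot belong to $T$, so we exclude them. For $z\in[0,1]^N$, put $z_0=1$ and $x(z)=(\sqrt{\alpha_i}z_i)_{i=0}^N$. The vector $x^*=x(\mathbf 1_T)$ has norm at most $1$.

**Step 1: Guessing counts.** Each item with $M_{ii}>\eta^2$ forms its own group. There are at most $s$ such items. Group the other items by the pair

$$\big(\lfloor\sqrt{\alpha_i}/\eta\rfloor,\ \lfloor\sqrt{\rho_i}/\eta\rfloor\big),$$

which gives at most $4s$ further groups, called cells.

Every item in a cell other than $(0,0)$ has $\alpha_i\ge\eta^2$, so $T$ contains at most $s$ such items. The vector of group counts of $T$ therefore has at most $2^s(N+1)\binom{5s}{s}$ possible values. Enumerate those with total at most $K$.

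**Step 2: Guessing leading coordinates.** Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $M$, with orthonormal eigenvectors $\psi_j$. For $j\le\min(s,N+1)$ put $t_j(x)=\sqrt{\lambda_j}\psi_j^\top x$. Cauchy–Schwarz gives $\sum_j|t_j(x^*)|\le1$. Rounding each $t_j(x^*)$ toward zero to a multiple of $\eta^2$ thus yields one of at most $2^s\binom{2s}{s}$ vectors $\hat t$. Enumerate them.

**Step 3: A linear program.** For each guess, look for $z\in[0,1]^N$ that vanishes on excluded items, has the guessed group sums, and satisfies

$$1-\eta\le\sum_{i\ge0}\alpha_iz_i\le1,\qquad\Big|\sum_i\rho_iz_i-R\Big|\le2\eta,\qquad|t_j(x(z))-\hat t_j|\le\eta^2\ \text{ for all }j.$$

For the correct guess, $\mathbf 1_T$ is feasible. Any solution has $\|x(z)\|\le1$, and $\lambda_j\le\eta^2$ for $j>s$. Hence

$$\|x(z)-x^*\|_M^2\le s(2\eta^2)^2+4\eta^2=8\eta^2.$$

**Step 4: Rounding.** The singleton groups are already integral. For an item in a cell, let $\alpha_i^-=(\eta\lfloor\sqrt{\alpha_i}/\eta\rfloor)^2$, and define $\rho_i^-$ likewise. Both are constant on each cell. With $\mathbf e_i$ the $i$-th coordinate vector, set

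$$b_i=\big(\sqrt{\alpha_i}M^{1/2}\mathbf e_i,\ \alpha_i-\alpha_i^-,\ \rho_i-\rho_i^-\big).$$

The last two entries lie in $[0,2\eta\sqrt{\alpha_i}]$, so $\|b_i\|^2\le9\eta^2\alpha_i$. Summing over items in cells, define

$$\Psi(z')=\Big\|\sum_i(z_i'-z_i)b_i\Big\|^2+2\sum_iz_i'(1-z_i')\|b_i\|^2.$$

Then $\Psi(z)\le18\eta^2$. Along $\mathbf e_i-\mathbf e_j$, the second derivative of $\Psi$ is $2\|b_i-b_j\|^2-4\|b_i\|^2-4\|b_j\|^2\le0$.

Each cell has an integer sum, so a cell with one fractional coordinate has another. Move along their difference to the endpoint with smaller $\Psi$. This does not increase $\Psi$ and makes one more coordinate integral. After at most $N$ moves we reach $\mathbf 1_S$ with the same group sums and $\Psi(\mathbf 1_S)\le18\eta^2$. In particular $|S|\le K$.

Because group sums are preserved, the terms $\alpha_i^-$ and $\rho_i^-$ cancel. So rounding changes $\sum\alpha_iz_i$, $\sum\rho_iz_i$ and $M^{1/2}x(z)$ by at most $\sqrt{18}\,\eta$ each. Therefore $\Delta(S)=O(\eta)$ and $\|x(\mathbf 1_S)-x^*\|_M=O(\eta)$. Normalizing these two vectors to $x_S$ and $x_T$ moves each by $O(\eta)$.

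Computing square roots and eigenvectors to accuracy $\mathrm{poly}(\eta/N)$, with correspondingly relaxed constraints, changes only the constants. ∎

### A.4. Proof of Theorem 3.4

Let $T$ maximize $F$. The value $V_T$ lies between the largest attraction in $T_+$ and $N+1$ times that attraction. So some enumerated pair $(V,R)$ satisfies the hypothesis of Lemma 3.3, and for this pair $\Delta(T)\le2\eta$.

By Lemmas 3.2 and 3.3, a listed $S$ has $F(S)\ge F(T)-O(\Gamma\eta)$. The loss is at most $\varepsilon$ when $C_0$ is large. There are $\mathrm{poly}(N,1/\eta)$ pairs, which gives the running time. ∎

## B. Proof of Sub-Optimality Gap

### B.1. Proof of Lemma 4.1

We pair $S$ with an interval of similar total attraction. Items of the interval act as a clock: by the time $m$ of them have appeared in the ranking, the choice from $S$ has almost certainly been made, and few items of $S$ have appeared.

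**Step 1: A polynomial.** Let $\lambda=11/10$, $a=1/\lambda$ and $\varphi(z)=\lambda(a-z)/(1-az)$. Then $\varphi(0)=1$, $\varphi(a)=0$, and $|\varphi|=\lambda$ on the unit circle.

Write $\varphi(z)^x=\sum_j\pi_j(x)z^j$. Near zero, $\varphi^x=\exp(x\log\varphi)$ with $\log\varphi(0)=0$, so $\pi_j$ is a polynomial of degree at most $j$. For integers $x\ge0$, Cauchy's estimate gives $|\pi_j(x)|\le\lambda^x$, and $\sum_j\pi_j(x)a^j=\mathbf 1\{x=0\}$.

Thus $\pi(x)=\sum_{j\le4m}\pi_j(x)a^j$ satisfies $\pi(0)=1$ and $|\pi(x)|\le10\lambda^{x-4m}$ for integers $x\ge1$. The polynomial $q(x)=(1-x)\pi(x)^2$ has degree at most $b:=8m+1$. Since $\lambda^8>2$,

$$q(0)=1,\qquad-100\,x\lambda^{2x}2^{-m}\le q(x)\le0\quad(x=1,2,\dots).\tag{5}$$

**Step 2: Choosing the interval.** If $|S|\le b+m$, then $S\in\mathcal D_m$, and we take $\ell_S=y_S$ and $e_S=0$.

Otherwise, let $H$ be the $b+m$ smallest indices in $S$ and let $j_0=\max H$. Put $\theta=v_{j_0}$ and $S'=S\setminus H$. Take $I=\{j_0+1,\dots,j_0+k\}$, where $k$ is the largest integer with

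$$0\le k\le\max(0,|S'|-b-1)\quad\text{and}\quad v(I)\le v(S').$$

All items after $j_0$ have attraction at most $\theta$, and the first $|S'|$ of them have total attraction at least $v(S')$. Whichever constraint stops $k$, we get $v(I)\ge v(S')-(b+1)\theta$.

Define the disjoint sets

$$E_0=\{0\}\cup H\cup(S'\cap I),\qquad E_1=I\setminus S',\qquad E_2=S'\setminus I.$$

Then $S_+=E_0\cup E_2$. Since $v(E_0)\ge(b+m)\theta$,

$$v(E_1)\le v(E_2)\le v(E_0)+v(E_1)-(m-1)\theta.\tag{6}$$

**Step 3: The sandwich.** For $i\in S_+$, let $X_1(i)$ and $X_2(i)$ count the items of $E_1$ and $E_2$ ranked before $i$. Define

$$\ell_i=\mathbf 1\{i\text{ precedes }E_0\setminus\{i\}\}\cdot\mathbf 1\{X_1(i)<m\}\cdot q(X_2(i)).$$

If $i=c(S)$, then $\ell_i=\mathbf 1\{X_1(i)<m\}$. Otherwise $\ell_i\le0$ by (5). Hence $\ell_i\le h_{i,S}$. Set

$$\ell_S=\sum_{i\in S_+}r_i\ell_i,\qquad e_S=1-\sum_{i\in S_+}\ell_i.$$

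Then $y_S-\ell_S=\sum_ir_i(h_{i,S}-\ell_i)$ lies in $[0,e_S]$.

**Step 4: Membership in the span.** Fix $i$, and let $\xi_j=\mathbf 1\{i\text{ precedes }j\}$. The three factors of $\ell_i$ are

$$\prod_{j\in E_0\setminus\{i\}}\xi_j,\qquad\sum_{\substack{J\subseteq E_1\\|J|<m}}\prod_{j\in J}(1-\xi_j)\prod_{j\in E_1\setminus J}\xi_j,\qquad\sum_{\substack{J\subseteq E_2\setminus\{i\}\\|J|\le b}}q_{|J|}\prod_{j\in J}(1-\xi_j).$$

Here $q_l$ is the $l$-th forward difference of $q$ at $0$, and $|q_l|\le2^{O(m)}$ by (5). Expanding the product writes $\ell_i$ as a combination, with coefficients of absolute sum $N^{O(m)}$, of indicators $h_{i,T}$ where

$$T_+=E_0\cup(E_1\setminus J_1)\cup J_2\cup\{i\},\qquad|J_1|<m,\quad J_2\subseteq E_2,\quad|J_2|\le b.$$

If $k=0$, then $T\subseteq S$. If $k>0$, then $|T|\le|H|+k+b+1\le|S|$. So $T$ is feasible. Also $|T\triangle I|\le2b+2m\le20m$, so $T\in\mathcal D_m$. The constant $1$ equals $h_{0,\emptyset}$.

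**Step 5: The norm.** Reveal the ranking on $E_0\cup E_1\cup E_2$ from the top. Stop at the first element of $E_0$ or the $m$-th element of $E_1$, whichever comes first. Let $X$ count the elements of $E_2$ revealed.

The options $i\ne c(S)$ with $\ell_i\ne0$ have distinct values $X_2(i)\in\{1,\dots,X\}$. By (5) and $\lambda^4<3/2$,

$$0\le e_S\le\mathbf 1\{X_1(c(S))\ge m\}+C\,2^{-m}(3/2)^{X/2}.$$

The indicator has probability at most $2^{-m}$, because $v(E_1)\le v(S_+)$.

By the second inequality in (6), each draw up to the stop falls in $E_2$ with conditional probability at most $1/2$. The process stops no later than the $m$-th draw outside $E_2$. So $X$ is stochastically dominated by the number of tails before the $m$-th head of a fair coin, which gives $\mathbb E(3/2)^X\le2^m$. Both terms therefore have norm $O(2^{-m/2})$. ∎

### B.2. Proof of Theorem 4.2

We have $\|w\|^2\le1+\delta=\Gamma^2$. By Hoeffding's inequality, with probability at least $1-\zeta$ we have $|\hat\mu(h)-\langle w,h\rangle|\le\nu$ for all $h\in\mathcal H_m$. On this event, the projection of $w$ onto $\operatorname{span}\mathcal H_m$ is feasible in Step 3, so $\|g\|\le\Gamma$.

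For every $S\in\mathcal S_K$, Lemma 4.1 gives

$$|R(S|Q)-F(S)|\le|\langle w-g,\ell_S\rangle|+\|w-g\|\,\|e_S\|\le2\nu A+2\Gamma\|e_S\|\le\varepsilon/3.$$

By Theorem 3.4, $\mathrm{SubOpt}(\hat S|Q)\le2\varepsilon/3+\varepsilon/3$. The resource bounds follow from $m=O(\log(\Gamma/\varepsilon))$. ∎

### B.3. Proof of Theorem 4.3

**Truncation.** Let $t=6\delta/\varepsilon$ and $\bar w=\min(w,L)$. Since $f(x)>tx$ for $x>L$,

$$\mathbb E_P(w-\bar w)\le\delta/t=\varepsilon/6.$$

Also $\|\bar w\|^2\le L\,\mathbb E_Pw=L$. If $f$ is subquadratic, then for all $x\ge0$,

$$(\min(x,L)-1)_+^2\le f(x)\frac{(L-1)^2}{f(L)}\le f(x)\frac Lt,$$

and so $\|\bar w\|\le1+\sqrt{\varepsilon L/6}$. In both cases $\|\bar w\|\le\Gamma$.

**Feasibility.** Give each sampled ranking $\sigma$ the weight $\bar w(\sigma)/w(\sigma)\in[0,1]$. Then $\hat\mu(h)$ has mean $\langle\bar w,h\rangle$. With probability at least $1-\zeta$, Hoeffding's inequality gives two facts:

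- These weighted averages are within $\nu$ of their means for all $h\in\mathcal H_m$, including $h=1$.
- The unweighted average of $y_S$ is within $\nu$ of $R(S|Q)$ for all $S$.

These weights and the projection of $\bar w$ are then feasible in Step 3. Hence the computed solution $(g,\omega)$ has $\|g\|\le\Gamma$.

**Uniform accuracy.** Now let $\hat\mu$ be the weighted average with the computed $\omega$, applied to any function of the ranking. It is a positive linear functional, so Lemma 4.1 gives

$$0\le\hat\mu(y_S-\ell_S)\le\hat\mu(e_S)\le\langle g,e_S\rangle+\nu A\le\Gamma\|e_S\|+\nu A.$$

Moreover,

$$|\hat\mu(\ell_S)-\langle g,\ell_S\rangle|\le\nu A,\qquad|\langle g,y_S-\ell_S\rangle|\le\Gamma\|e_S\|,\qquad|\hat\mu(y_S)-R(S|Q)|\le\varepsilon/6+2\nu.$$

Adding these bounds,

$$|R(S|Q)-F(S)|\le2\Gamma\|e_S\|+2\nu A+2\nu+\varepsilon/6\le\varepsilon/3.$$

The sub-optimality bound follows as in B.2.

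The quadratic program takes time polynomial in $n$ and $|\mathcal H_m|$. This can be made linear in $\log(2/\zeta)$. If $\log(2/\zeta)\le N$, the polynomial is absorbed by the power of $N$. Otherwise, run the algorithm $O(\log(2/\zeta))$ times with failure probability $1/4$ and tolerance $\varepsilon/6$ in Step 4, and select among the outputs using fresh revenue estimates of accuracy $\varepsilon/12$. The total error is again at most $\varepsilon$. ∎

### B.4. Proof of Corollary 4.4

As a function of $(\log v_i)_i\in[-W,W]^N$, the loss $-\log P_v(\sigma)$ is a sum of $N$ terms of the form "log-sum-exp minus a linear term". It is convex, $2N$-Lipschitz in the maximum norm, and lies in $[0,N(2W+\log(N+1))]$. Its expectation under $Q$ equals $\mathrm{KL}(Q,P_v)$ plus a constant.

Hoeffding's inequality on a grid of the cube shows that $\mathrm{poly}(N,W,1/\varepsilon)\log(2/\zeta)$ rankings estimate this expectation uniformly within $\varepsilon/4$, with probability $1-\zeta/2$. An $\varepsilon/2$-minimizer $\hat v$ of the empirical loss can be found in polynomial time, and it satisfies $\mathrm{KL}(Q,P_{\hat v})\le\delta+\varepsilon$.

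Apply Theorem 4.3 to fresh rankings with center $\hat v$, radius $\delta+\varepsilon$ and failure probability $\zeta/2$. There $L\le e^{6\delta/\varepsilon+7}$. ∎

## C. Proof of Lower Bounds

### C.1. Proof of Theorem 4.5

Let $\tau_0,\dots,\tau_N$ be the independent rate-one clocks that generate $P$. Put $\kappa=\min(1,\sqrt\delta)$ and $U=e^{-\tau_0}$, which is uniform on $[0,1]$. Define

$$Z_i=\frac{\mathbf 1\{\tau_i>\tau_0\}-U}{\max(U,1-U)}.$$

Given $\tau_0$, the $Z_i$ are independent, have mean zero, and lie in $[-1,1]$.

For a set $J$ of $d$ items, reweight the clocks by the density $1-\kappa\prod_{i\in J}Z_i$. Let $Q_J$ be the resulting law of the ranking. By data processing, $\chi^2(Q_J,P)\le\kappa^2\le\delta$.

A feasible $S\ne J$ omits some $i\in J$. Integrating out $\tau_i$ shows that its choice distribution is the nominal one, so $R(S|Q_J)\le d/(d+1)$. For $S=J$, the identity $\mathbb E[\mathbf 1\{\tau_i>\tau_0\}Z_i\mid\tau_0]=\min(U,1-U)$ gives

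$$R(J|Q_J)=\frac d{d+1}+\kappa\,\mathbb E\min(U,1-U)^d=\frac{d+\kappa2^{-d}}{d+1}.$$

The gain is at least $\kappa4^{-d}>\varepsilon$, so the algorithm must output $J$.

Until $J$ is offered, the observations have the same law under $Q_J$ and $P$. The success probability under $Q_J$ is therefore at most the probability under $P$ that $J$ is offered or output. With $n$ customers, these probabilities sum over $J$ to at most $n+1$. Hence $n+1\ge\frac12\binom Nd$. ∎

### C.2. Proof of Theorem 4.6

We use the following standard facts. There are constants $B$ and $\beta_0>0$ such that, for 3-CNF formulas in which each variable occurs in between $1$ and $B$ clauses, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a $\beta_0$ fraction of the clauses (Arora et al., 1998; Papadimitriou and Yannakakis, 1991). Under Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017), this task needs time exponential in the number of clauses.

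**The graph.** Take a formula with $n_1$ variables and $n_2$ clauses. Create an edge between the two literals of each variable and a triangle for each clause. Join each corner of a triangle to its literal. The graph has $N=2n_1+3n_2$ vertices, $|E|=n_1+6n_2\in[N/2,9n_2]$ edges, and maximum degree at most $B+2$. Set $K=n_1+2n_2$.

A satisfiable formula gives a vertex cover of size $K$. Conversely, suppose that $K$ vertices leave $u$ edges uncovered. Extend them to a cover of size at most $K+u$. At most $u$ variable edges and triangles lie entirely inside this cover. For each variable, make a literal in the cover true. This assignment violates at most $Bu$ clauses. So in the unsatisfiable case, every set of at most $K$ vertices misses at least a fraction $\beta=\beta_0/(9B)$ of the edges.

**The population.** Let the items be the vertices, with $v_i=1/N$ and $r_i=1$. Let $\mathcal E$ be the event that the first two options in the ranking form an edge and the third is $0$. Then

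$$p:=P(\mathcal E)\ge\frac{2|E|}{8N^2}\ge\frac1{8N}.$$

For $\gamma\in(0,1/2]$, let $Q=(1-\gamma)P+\gamma P(\cdot\mid\mathcal E)$. This population is easy to sample, and

$$R(S|Q)=(1-\gamma)\frac{|S|}{N+|S|}+\gamma\cdot(\text{fraction of edges covered by }S).$$

Put $\varepsilon=\beta\gamma/2$. If the formula is satisfiable, any $\varepsilon$-optimal assortment covers at least a fraction $1-\beta/2$ of the edges. Finding one therefore distinguishes the two cases. By convexity of $f$,

$$\mathbb E_Pf(w)\le2\gamma f(1/2)+p\,f(1+\gamma/p).\tag{7}$$

**Part 1.** If $f$ is not superlinear, then $f(1+x)\le\kappa_fx$ for some constant $\kappa_f$ and all $x\ge0$. The bound (7) is at most $\gamma(2f(1/2)+\kappa_f)$, which is at most $\delta$ for a small constant $\gamma$.

**Part 2.** Write $t=\beta\delta/(8\varepsilon)$ and $L=L_f(t)$. Choose the largest $\varepsilon\in\{1/2,1/4,\dots\}$ with $N\le\beta L/(32\varepsilon)$, and set $\gamma=2\varepsilon/\beta$. As $N$ grows, $\varepsilon\to0$. So for large $N$ we have $L\ge2$, $\gamma\le1/2$ and $2\gamma f(1/2)\le\delta/2$.

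Also $\gamma/p\le8\gamma N\le L/2\le L-1$. Since $f(1+x)/x$ is non-decreasing,

$$p\,f(1+\gamma/p)\le\gamma\frac{f(L)}{L-1}\le2\gamma t=\delta/2.$$

Thus $Q\in\mathcal Q_f^\delta$.

The defining inequality fails at $2\varepsilon$, so $L_f(\beta\delta/(16\varepsilon))/\varepsilon<64N/\beta$. For $c\le\beta/16$, the hypothetical algorithm therefore runs in time $2^{O(cN)}$ on this instance.

The reduction need not compute $\varepsilon$. Since $L_f\ge1$, we have $\varepsilon>\beta/(64N)$. So we can try all $O(\log N)$ candidates within this time limit and count the edges covered by each output. As $N\le9n_2$, a small enough $c$ contradicts Gap-ETH.

**Part 3.** Conditionally on $\mathcal E$, an offered item is chosen with probability at most $(B+2)/|E|\le2(B+2)/N$. Under $P$, it is chosen with probability at least $1/(2N)$, and no purchase has probability at least $1/2$.

On every assortment, the ratio of the conditional choice probabilities to the nominal ones is thus at most $4(B+2)$. The choice distribution of $Q$ therefore has $\chi^2$ divergence at most $4(B+2)\gamma^2$, which is at most $\delta$ for a small constant $\gamma$. ∎
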